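\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathcal L}
\newcommand{\Ot}{\widetilde O}

\title{Stability of undamped It\^o systems with application to the local
stabilization of a rigid body by one jet torque}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper deals with a satellite subject to multiplicative It\^o noise of
intensity $\sigma$. Zuyev and Vasylieva stabilized a principal axis of this
satellite by two control torques, leaving a residual spin. We show that, for
$\sigma\ne0$, one torque is enough to stabilize the axis locally and to remove
the spin, provided that the torque is neither parallel nor orthogonal to the
axis. An explicit cubic feedback makes the rest state asymptotically stable in
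probability on $\R^3\times S^2$, for arbitrary moments of inertia. The proof
relies on a theorem of the Barbashin--Krasovskii type for a class of undamped
systems. Under a generic condition on the inertia and the torque direction, a
lower bound is obtained for all controls: from a suitable angular velocity of
magnitude $\Omega$, the axis leaves a fixed cone with probability at least
$1-2\exp(-c\Omega/\sigma^2)$. Under this condition, the range of initial angular
velocities for which one torque can hold the axis is of exact order $\sigma^2$,
and the cubic feedback attains this order.
\end{abstract}

\section{Introduction}

The controllability of a rigid body with fewer than three control torques was
systematically studied by Crouch~\cite{Cr84}. Aeyels and Szafranski~\cite{AS88}
proved that one skewed torque stabilizes the angular velocity of an asymmetric
body. Sontag and Sussmann~\cite{SS89} extended this result to bodies with two
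equal moments of inertia and showed that it fails for a spherical inertia tensor.
The orientation is harder to control. With one torque, the attitude equations are
not small-time locally controllable at rest, as was shown by Kera\"\i~\cite{Ke95}.

In the paper by Zuyev and Vasylieva~\cite{ZV19}, the Euler--Poisson equations are
considered with multiplicative It\^o noise in two components of the angular
velocity. Two control torques are used there to align the third principal axis
with a fixed direction, and the body keeps rotating about this axis in the limit.
The feedback contains a damping term that compensates for the noise. A general
construction of partially stabilizing controllers from twice differentiable
control Lyapunov functions has been proposed in~\cite{ZV20}.

It is well known that multiplicative noise may have a stabilizing effect (see,
e.g.,~\cite{Kh12,Mao94}). In the work by Nishimura et al.~\cite{Ni13}, a suitably
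designed noise is added to the inputs in order to stabilize the Brockett
integrator. The noise in the model of~\cite{ZV19} is prescribed, and its effect
is of a borderline nature. The solution $e^{W(t)-t/2}$ of the equation
$dw=w\,dW$ tends to zero almost surely, but its mean is constant. Its integral
over $[0,\infty)$, which is the angle of rotation caused by a unit impulse, is
distributed as $2/Z$ with a standard exponential variable $Z$~\cite{Du90}. This
angle has infinite mean, so the noise cannot simply be treated as viscous
friction.

Our goal is to find out how far the result of~\cite{ZV19} on jet controls can be
improved by exploiting this effect. We show that the number of torques can be
reduced to one and that, locally, all the variables can be stabilized on the
level set $|\nu|=1$ of the geometric integral. We also show that, generically,
one torque can hold the axis only if the initial angular velocity is restricted
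to the order $\sigma^2$. To the best of our knowledge, both results are new.

Section~2 recalls the notions of stochastic stability. A stability theorem for
undamped systems is proved in Section~3. It is applied to a satellite with one
jet torque in Section~4, and the lower bound is derived in Section~5.

\section{Stability of stochastic systems}

Let $W(t)$ be a one-dimensional Wiener process, and let
\begin{equation}\label{sde}
dx=F(x)\,dt+\Sigma(x)\,dW(t),\qquad F(0)=\Sigma(0)=0,
\end{equation}
be an It\^o system whose coefficients are Lipschitz continuous near the origin.
We write $x(t)$ for the solution with $x(0)=x^0$, and $T_\varepsilon$ for its
exit time from the ball $|x|<\varepsilon$. The generator of~\eqref{sde} is
$\LL V=F\cdot\nabla V+\frac12\Sigma\cdot(\nabla^2V)\Sigma$.

\begin{definition}
The equilibrium $x=0$ is stable in probability if, for every small
$\varepsilon>0$, $P\{T_\varepsilon<\infty\}\to0$ as $x^0\to0$.
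\end{definition}

\begin{definition}
The equilibrium $x=0$ is asymptotically stable in probability if it is stable in
probability and $P\{\lim_{t\to\infty}x(t)=0\}\to1$ as $x^0\to0$.
\end{definition}

Both notions are local, and on a manifold they are understood in a chart. We will
use three standard facts. First, a solution with $x^0\neq0$ almost surely does
not reach the origin before $T_\varepsilon$ (see~\cite[Chapter~5]{Kh12}). Second,
a nonnegative right-continuous supermartingale $U$ satisfies
$P\{\sup_{t\ge t_1}U(t)\ge y\}\le \mathbb EU(t_1)/y$ for $y>0$. Third, a
continuous local martingale $X$ with $X(0)=0$ satisfies
\begin{equation}\label{expineq}
P\Big\{X(t)\le-y-\frac\alpha2\langle X\rangle(t)\ \text{for some }t\ge0\Big\}
\le e^{-\alpha y},\qquad \alpha,y>0.
\end{equation}

\section{Main result}

Consider the following system with the state
$x=(\theta,w,\zeta)\in\R^n\times\R^n\times\R$:
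\begin{equation}\label{nf}
\begin{aligned}
d\theta&=\big((1+h_0(x))\,b(\theta)+w+h_1(x)\big)\,dt,\\
dw&=\big(k(\theta)+h_2(x)\big)\,dt+w\,dW(t),\\
d\zeta&=\big(-\kappa\zeta+h_3(x)\big)\,dt.
\end{aligned}
\end{equation}
Here $\kappa>0$, the function $h_0$ is scalar, and all $h_i$ are Lipschitz
continuous near the origin. The vector fields $b,k\in C^1(\R^n;\R^n)$ are
positively homogeneous of degrees $m+1$ and $l+1$, respectively, where $m\ge1$
and $l\ge m+2$. The field $b$ describes a slow rotation, and $k$ is a weak
restoring force. The drift of $w$ has no linear damping term.

\begin{theorem}\label{thm1}
Let system~\eqref{nf} satisfy the following conditions:
\begin{itemize}
\item[1)] $\theta\cdot b(\theta)=0$ and $\theta\cdot k(\theta)\le0$ for all
$\theta\in\R^n$;
\item[2)] the set $\{\theta:|\theta|=1,\ \theta\cdot k(\theta)=0\}$ contains no
positive semi-trajectory of the equation $\dot\theta=b(\theta)$;
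\item[3)] in a neighborhood of the origin, $|h_0|\le C|x|$ and
\begin{align*}
|h_1|+|h_2|&\le C\big(|\theta|^{l+2}+|x||w|+|\zeta|\big),\\
|h_3|&\le C\big(|\theta|^{l+2}+|x||w|+|x||\zeta|\big).
\end{align*}
\end{itemize}
Then $x=0$ is asymptotically stable in probability. Moreover, for small
$\varepsilon>0$ and every $\beta<1/l$, we have $|x(t)|=O(t^{-\beta})$ almost
surely on the event $\{T_\varepsilon=\infty\}$.
\end{theorem}

The proof adapts two known devices: the strictification of a Lyapunov function
by averaging (see~\cite{MM09}) and its perturbation by a corrector
(see~\cite{BP78}). Our corrector behaves like $w\ln(|\theta|/|w|)$. It multiplies
the useful effect of the force $k$ by a large logarithm, whereas the cost of the
rare large excursions of $w$ has no such factor.

\medskip
{\em Proof.}
{\em Step 1: averaging along the rotation.}
Let $\phi_t$ be the flow of $b$ on the unit sphere, and let
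$\chi(\theta)=\theta\cdot k(\theta)$. By 1), 2), and compactness, there are
$t_0,c_1>0$ such that $\int_0^{t_0}\chi(\phi_t\theta)\,dt\le-c_1t_0$ whenever
$|\theta|=1$. Put
$$
H(\theta)=|\theta|^{l-m}\int_0^{t_0}\Big(1-\frac t{t_0}\Big)
\chi\big(\phi_t(\theta/|\theta|)\big)\,dt,\qquad H(0)=0.
$$
Then $H\in C^1(\R^n)$ and $\nabla H=O(|\theta|)$ near zero. Integration by parts
and homogeneity give
\begin{equation}\label{H}
b\cdot\nabla H\le-\frac{\theta\cdot k}{|\theta|^2}-c_1|\theta|^l,
\qquad\theta\ne0.
\end{equation}

{\em Step 2: the Lyapunov function.}
We use two parameters, $\tau\in(0,1]$ and $K\ge1$, which will be fixed in Step~3.
Until then, the constants $C$ and those in $O(\cdot)$ are independent of $\tau$
and $K$, while the constants in $\Ot(\cdot)$ may depend on them. Define
$$
\xi=|\zeta|,\qquad \rho^{3/2}=\big(\tau^3|\theta|^3+\xi^2\big)^{1/2}+\xi,\qquad
D=\frac{\xi}{\rho^{3/2}},\qquad Q=\nabla_\theta\rho .
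$$
For $\rho>0$ we have $0\le D\le\frac12$, and a direct computation shows that
\begin{equation}\label{rho}
\tau^3|\theta|^3=(1-2D)\rho^3,\qquad
\frac Q\rho=\frac{1-2D}{1-D}\,\frac{\theta}{|\theta|^2},\qquad
\frac{\partial_\xi\rho}{\rho}=\frac{2\rho^{-3/2}}{3(1-D)},
\end{equation}
with $Q=0$ at $\theta=0$. As a function of $(\tau\theta,\xi)\ne0$, $\xi\ge0$,
the quantity $\rho$ is of class $C^2$ and is homogeneous of degree one with the
weights $(1,3/2)$. Hence
\begin{equation}\label{Q}
|Q|\le C\tau,\qquad|\nabla_\theta Q|\le C\tau^2\rho^{-1},\qquad
|\partial_\xi Q|\le C\tau\rho^{-3/2}.
\end{equation}
Let
$$
v=\frac w\rho,\qquad r=\rho^l,\qquad s=\big(|v|^2+r^2\big)^{1/2},\qquad
\eta=\frac1{4l}.
$$
Define $\Psi\in C^2(0,\infty)$ by
$$
\Psi(s)=\ln s\quad(s\ge1),\qquad \Psi'(s)=1+\frac{1-s^\eta}{\eta}\quad(s\le1).
$$
For $s\le1$, write $\lambda=1+\ln(1/s)$. On this interval $\Psi$ and $\Psi'$ are
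bounded, and
\begin{equation}\label{Psi}
s^2\Psi''(s)=-s^{1+\eta},\qquad 0\le s\Psi'(s)\le s\lambda\le1 .
\end{equation}
Fix also a nonnegative function $\Lambda\in C^2(0,\infty)$ such that
$\Lambda(s)=\ln(1/s)$ for $s\le\frac12$ and $\Lambda(s)=0$ for $s\ge1$. We set
\begin{equation}\label{S}
S=\ln\rho+\Psi(s)+2\Lambda(s)\,Q\cdot v+KH(\theta).
\end{equation}
For $s\ge1$ this formula becomes
\begin{equation}\label{S2}
S=\tfrac12\ln\big(|w|^2+\rho^{2l+2}\big)+KH(\theta).
\end{equation}
We use~\eqref{S2} to define $S$ at the points with $\rho=0$, $w\ne0$, and include
these points in the region $s\ge1$. In a punctured neighborhood of the origin,
the difference $S-\ln(\rho+|w|)$ is bounded.

Away from the origin, $S$ is of class $C^2$ in $w$ and of class $C^1$ in
$(\theta,\xi)$. The processes $\theta(t)$ and $\xi(t)$ are absolutely continuous,
with $\dot\xi=-\kappa\xi+h_3\operatorname{sign}\zeta$ for almost all $t$. Thus
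It\^o's formula applies and gives $dS=\LL S\,dt+(w\cdot\nabla_wS)\,dW$, where
$$
\LL S=\dot S+\LL_0S,\qquad
\LL_0S=\frac12\frac{d^2}{d\alpha^2}S(\theta,\alpha w,\xi)\Big|_{\alpha=1},
$$
and a dot denotes the derivative along the drift.

{\em Step 3: the region $s<1$.}
Here $|w|\le\rho s$, $r\le s$, and $|x|=\Ot(\rho)$. With $E=\rho^{1/2}(s+D)$,
condition~3) yields
$$
\rho^{-1}(|h_1|+|h_2|)+\rho^{-3/2}|h_3|=\Ot(E).
$$
Since $Q\cdot b=0$, it follows from~\eqref{rho} and~\eqref{Q} that
\begin{align*}
R:=\dot\rho/\rho&=Q\cdot v-\vartheta D+\Ot(E),\qquad
\vartheta\in[2\kappa/3,\,4\kappa/3],\\
\dot v&=k/\rho-Rv+\Ot(E),\\
\dot s&=R\,(lr^2-|v|^2)/s+O(|k|/\rho)+\Ot(E),\\
\dot Q&=O\big(\tau(s+D)\big)+\Ot(\rho^{1/2}).
\end{align*}
The last line uses $|b|/\rho=\Ot(\rho^m)$ and $m\ge1$. Put
$$
B=1+\Psi'(s)\,(lr^2-|v|^2)/s .
$$
Then $B=1+O(s)$ and, by~\eqref{Psi}, $B\ge1-s\lambda\ge0$. Using
$\Lambda=O(\lambda)$ and $s\Lambda'=O(1)$, we find the derivatives of the terms
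of~\eqref{S} along the drift:
\begin{align*}
(\ln\rho+\Psi)^{\textstyle\cdot}
&=Q\cdot v-\vartheta BD+O\big(\tau s^2+|k|/\rho\big)+\Ot(E),\\
(2\Lambda\,Q\cdot v)^{\textstyle\cdot}
&=2\Lambda\,Q\cdot k/\rho+O\big(\tau s\lambda(s+D)+|k|/\rho\big)+\Ot(\lambda E),\\
K\dot H&=K\,b\cdot\nabla H+\Ot(E).
\end{align*}

Next we compute $\LL_0S$. When $w$ is replaced by $\alpha w$, the first two
derivatives of $s$ at $\alpha=1$ are
$$
s_1=|v|^2/s=s\,(1-r^2/s^2),\qquad s_2=|v|^2r^2/s^3\le r^2/s .
$$
Since $2s\Lambda'+s^2\Lambda''=-1$ for $s\le\frac12$, we obtain
\begin{align*}
\LL_0\Psi&=\tfrac12\big(\Psi''s_1^2+\Psi's_2\big)=-\tfrac12s^{1+\eta}+O(r),\\
\LL_0(2\Lambda\,Q\cdot v)&=Q\cdot v\,\big(2\Lambda's_1+\Lambda''s_1^2+\Lambda's_2\big)
=-Q\cdot v+O(\tau s^2+r).
\end{align*}
The terms $\pm Q\cdot v$ cancel in the sum. As $|k|/\rho\le C\tau^{-l-1}r$, the
result is
\begin{equation}\label{LS}
\LL S\le-\tfrac12s^{1+\eta}-\vartheta BD+C\tau s\lambda(s+D)+G+\Ot(\lambda E),
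\end{equation}
where
$$
G=2\Lambda\,Q\cdot k/\rho+K\,b\cdot\nabla H+C_1r,
$$
and the constant $C_1$ depends on $\tau$ but not on $K$.

Write $\Gamma=s^{1+\eta}+D$. If $s\le\frac12$, then $B\ge(1-\ln2)/2$. If
$s\ge\frac12$, then $s^{1+\eta}\ge D/2$. So there is a $c_0>0$, depending only on
$\kappa$, such that
$$
\tfrac12s^{1+\eta}+\vartheta BD\ge4c_0\Gamma .
$$
We now estimate the remaining three terms of~\eqref{LS}.

First, $s\lambda(s+D)\le C\Gamma$. We fix $\tau$ so small that the term
$C\tau s\lambda(s+D)$ does not exceed $c_0\Gamma$.

Second, we fix $K\ge1$ such that $2^{-l}c_1K\ge C_1+1$. Suppose that
$D\le\frac14$ and $s\le e^{-K}$. Then $\Lambda\ge K$, and~\eqref{rho} together
with condition~1) gives $|\theta|\ge\rho/2$ and
$2\Lambda\,Q\cdot k/\rho\le K\theta\cdot k/|\theta|^2$. By~\eqref{H},
$$
G\le-Kc_1|\theta|^l+C_1r\le-r .
$$
If $D>\frac14$ or $s>e^{-K}$, then $\Gamma$ is bounded below by a positive
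constant, while $G\le\Ot(r)$ because $\Lambda\,Q\cdot k\le0$. In both cases
$G\le c_0\Gamma-r$ for small $\rho$.

Third, the inequality $s\ge\rho^l$ implies $\lambda\le1+l\ln(1/\rho)$ and
$s^\eta\ge\rho^{1/4}$. Therefore
$$
\lambda E\le\rho^{1/4}\big(1+l\ln(1/\rho)\big)\,\Gamma,
$$
and the last term of~\eqref{LS} does not exceed $c_0\Gamma$ for small $\rho$.

Finally, $w\cdot\nabla_wS=\Psi's_1+2Q\cdot v\,(\Lambda+\Lambda's_1)=O(s\lambda)$.
Thus, for $s<1$ and small $|x|$,
\begin{equation}\label{I}
\LL S\le-c_0s^{1+\eta}-\rho^l,\qquad (w\cdot\nabla_wS)^2\le Cs^{1+\eta}.
\end{equation}
From now on, all constants may depend on $\tau$ and $K$.

{\em Step 4: the region $s\ge1$.}
For small $|x|$ we have $\rho\le2|w|$ here. Hence $|x|=O(|w|)$,
$|k+h_2|=O(|w|^{3/2})$, and $|\dot\theta|+|\dot\xi|=O(|w|)$. The derivative of
$\rho^{2l+2}$ along the drift is $O(\rho^{2l+1/2}|w|)=o(|w|^2)$. So~\eqref{S2}
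shows that, as $x\to0$ in this region,
$$
\dot S\to0,\qquad
\LL_0S=\frac{|w|^2(\rho^{2l+2}-|w|^2)}{2(|w|^2+\rho^{2l+2})^2}\to-\frac12 .
$$
Consequently, for $s\ge1$ and small $|x|$,
\begin{equation}\label{II}
\LL S\le-\tfrac14,\qquad (w\cdot\nabla_wS)^2\le1 .
\end{equation}

{\em Step 5: stability and decay.}
Let $V=e^{\gamma S}$, $V(0)=0$, with a small $\gamma>0$. The function $V$ is
bounded above and below by positive multiples of $(\rho+|w|)^\gamma$. In
particular, $|x|\le CV^{1/\gamma}$. By~\eqref{I} and~\eqref{II},
$$
\LL V=\gamma V\Big(\LL S+\frac\gamma2(w\cdot\nabla_wS)^2\Big)\le-cV^{1+p},
\qquad p=l/\gamma,
$$
with some $c>0$, provided that $0<|x|\le\varepsilon$ and $\varepsilon$ is small.
Hence $V(x(t\wedge T_\varepsilon))$ is a nonnegative supermartingale, and
$$
P\{T_\varepsilon<\infty\}\le V(x^0)\big/\min_{|x|=\varepsilon}V(x).
$$
This proves stability in probability.

Put $U(t)=V(x(t))$ for $t<T_\varepsilon$, and $U(t)=0$ otherwise. Localization
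and Fatou's lemma show that $U$ is a supermartingale and that
$$
\mathbb EU(t_2)+c\int_{t_1}^{t_2}\mathbb E\big[U(t)^{1+p}\big]dt
\le\mathbb EU(t_1),\qquad t_1<t_2 .
$$
By Jensen's inequality, $c\,2^j(\mathbb EU(2^{j+1}))^{1+p}\le\mathbb EU(2^j)$.
So the numbers $y_j=2^{j/p}\,\mathbb EU(2^j)$ satisfy $y_{j+1}^{1+p}\le Cy_j$
and form a bounded sequence. Then
$$
P\Big\{\sup_{t\ge2^j}U(t)\ge j^22^{-j/p}\Big\}\le Cj^{-2}.
$$
The Borel--Cantelli lemma gives $U(t)=O(t^{-\gamma/l}\ln^2t)$ almost surely.
Since $|x|\le CV^{1/\gamma}$, the remaining assertions follow. $\square$

\section{Stabilization of a satellite by one jet torque}

We take the stochastic Euler--Poisson equations from~\cite[Section~4]{ZV19} and
replace the two control torques by a single one:
\begin{equation}\label{euler}
\begin{aligned}
d\omega_1&=(a_1\omega_2\omega_3+g_1u)\,dt+\sigma\omega_1\,dW(t),\\
d\omega_2&=(a_2\omega_1\omega_3+g_2u)\,dt+\sigma\omega_2\,dW(t),\\
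d\omega_3&=(a_3\omega_1\omega_2+g_3u)\,dt,\\
d\nu&=(\nu\times\omega)\,dt .
\end{aligned}
\end{equation}
The angular velocity $\omega\in\R^3$ and the target direction $\nu\in S^2$ are
written in the principal axes of the body. The coefficients are
$$
a_1=\frac{A_2-A_3}{A_1},\qquad a_2=\frac{A_3-A_1}{A_2},\qquad
a_3=\frac{A_1-A_2}{A_3},
$$
where $A_i>0$ are the moments of inertia. The control $u\in\R$ produces a torque
along the body-fixed vector $(A_1g_1,A_2g_2,A_3g_3)$. We wish to stabilize the
rest state
\begin{equation}\label{rest}
\omega=0,\qquad\nu=e_3=(0,0,1).
\end{equation}

If $g_1=g_2=0$, this is impossible: the set $\omega_1=\omega_2=0$ is invariant
under every control, and $\nu_3$ is constant on it. We assume that the torque is
{\em oblique}, i.e.\ neither parallel nor orthogonal to $e_3$. After rescaling
$u$, this means that
\begin{equation}\label{obl}
g=(g_1,g_2,1),\qquad\bar g:=(g_1,g_2)\ne0 .
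\end{equation}
Consider the feedback law
\begin{equation}\label{fb}
u=\kappa(\mu\psi-\omega_3),\qquad
\psi=(\nu_1^2+\nu_2^2)(1-g_1\nu_1-g_2\nu_2),
\end{equation}
with constant gains $\kappa$ and $\mu$. It uses neither $\omega_1,\omega_2$ nor
the moments of inertia. The first factor of $\psi$ makes the body spin slowly as
long as there is a pointing error. The second factor modulates the spin once per
revolution. As the jet is oblique, the torque spent on this modulation also tilts
the axis towards the target.

\begin{theorem}\label{thm2}
Let $\sigma\ne0$, let $A_1,A_2,A_3>0$ be arbitrary, and let~\eqref{obl} hold.
\begin{itemize}
\item[a)] For any $\kappa,\mu>0$, the equilibrium~\eqref{rest} of the closed-loop
system~\eqref{euler},~\eqref{fb} on $\R^3\times S^2$ is asymptotically stable in
probability. With a probability that tends to one as the initial state approaches
the equilibrium, $|\omega(t)|+|\nu(t)-e_3|=O(t^{-\beta})$ for all $\beta<1/4$.
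\item[b)] Let $\kappa=\mu=\sigma^2$. For every $\varepsilon\in(0,1)$ there is a
$\delta>0$, independent of $\sigma$, with the following property. If
$|\omega(0)|\le\delta\sigma^2$ and $|\nu(0)-e_3|\le\delta$, then, with
probability at least $1-\varepsilon$, the solution tends to~\eqref{rest} and
satisfies $|\omega(t)|<\varepsilon\sigma^2$, $|\nu(t)-e_3|<\varepsilon$ for all
$t\ge0$.
\end{itemize}
\end{theorem}

{\em Proof.}
The quadratic terms of~\eqref{euler} preserve the kinetic energy, and $u$ grows
at most linearly in $\omega$. So the solutions exist for all $t\ge0$.

We pass to the time $\sigma^2t$, the velocity $\omega/\sigma^2$, and the control
$u/\sigma^4$. The process $\sigma W$ is a standard Wiener process in the new
time. The closed-loop system keeps its form, with $(\sigma,\kappa,\mu)$ replaced
by $(1,\kappa/\sigma^2,\mu/\sigma^2)$. For $\kappa=\mu=\sigma^2$, the new system
does not depend on $\sigma$. Hence it suffices to prove a) for $\sigma=1$.

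Put $\theta=(\nu_2,-\nu_1)$, $w=(\omega_1,\omega_2)$, and
$J\theta=(\theta_2,-\theta_1)$. Near~\eqref{rest} we have
$\nu_3=(1-|\theta|^2)^{1/2}$, and
$$
\dot\theta=\omega_3J\theta+\nu_3w,\qquad
\psi=|\theta|^2(1+\bar g\cdot J\theta),\qquad
\nabla\psi\cdot J\theta=-|\theta|^2\,\bar g\cdot\theta .
$$
Define
$$
u_*(\theta)=-\mu^2|\theta|^4\,\bar g\cdot\theta,\qquad\zeta=u-u_*(\theta).
$$
Then $x=(\theta,w,\zeta)$ is a smooth chart centered at~\eqref{rest}, and
\begin{equation}\label{om3}
\omega_3=\mu\psi-(u_*+\zeta)/\kappa=\mu\psi+O(|\theta|^5+|\zeta|).
\end{equation}
The first two equations of~\eqref{nf} hold with
$$
b=\mu|\theta|^2J\theta,\qquad k=u_*(\theta)\,\bar g,\qquad h_0=\bar g\cdot J\theta,
$$
\begin{align*}
h_1&=(\omega_3-\mu\psi)J\theta+(\nu_3-1)w
=O\big(|\theta|^6+|\theta||\zeta|+|\theta|^2|w|\big),\\
h_2&=\zeta\bar g+\omega_3\,(a_1\omega_2,\,a_2\omega_1)=O\big(|\zeta|+|x||w|\big).
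\end{align*}
To obtain the third equation, we deduce from~\eqref{om3} that
\begin{align*}
\mu\dot\psi&=-\mu\omega_3|\theta|^2\,\bar g\cdot\theta+O(|\theta||w|)
=u_*+O\big(|\theta|^6+|\theta|^3|\zeta|+|\theta||w|\big),\\
\dot u_*&=O\big(|\theta|^7+|\theta|^5|\zeta|+|\theta|^4|w|\big).
\end{align*}
Therefore
$$
\dot\zeta=\kappa\big(\mu\dot\psi-u-a_3\omega_1\omega_2\big)-\dot u_*
=-\kappa\zeta+O\big(|\theta|^6+|x||w|+|x||\zeta|\big).
$$
Thus condition~3) of Theorem~\ref{thm1} holds with $m=2$ and $l=4$. Condition~1)
holds because $\theta\cdot J\theta=0$ and
$\theta\cdot k=-\mu^2|\theta|^4(\bar g\cdot\theta)^2$. The set in condition~2)
consists of two points, while $b$ rotates the unit circle with a nonzero speed.
Assertion a) now follows from Theorem~\ref{thm1}. $\square$

\medskip
The twice differentiable Lyapunov functions used in~\cite{ZV19,ZV20} cannot
establish this result.

\begin{proposition}
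Under the assumptions of Theorem~\ref{thm2}\,a), the closed-loop system has no
positive definite function $V$ of class $C^2$ with $\LL V\le0$ in a neighborhood
of~\eqref{rest}.
\end{proposition}

{\em Proof.}
We may assume that $\sigma=1$. Take $\omega(0)=(\delta,0,0)$ and $\nu(0)=e_3$.
Such a function $V$ would be $O(\delta^2)$ at this point, so the probability of
leaving any fixed neighborhood of~\eqref{rest} would be $O(\delta^2)$.

Fix a small $\varepsilon>0$, and let $T=2\ln(\varepsilon/\delta)$ for
$0<\delta<\varepsilon$. Optional stopping for the martingale
$e^{\pi^2t/32}\cos(\pi W/4)$ gives $P\{\max_{[0,T]}|W|<2\}\ge e^{-\pi^2T/32}$.
By the Cameron--Martin formula, the event $\max_{[0,T]}|W(t)-t|<2$ has
probability at least
$$
e^{-2-T/2-\pi^2T/32}=e^{-2}(\delta/\varepsilon)^{1+\pi^2/16}.
$$
On this event put $\tilde w=e^{-W+t/2}w$ and $N(t)=\delta e^{t/2}\le\varepsilon$,
$t\le T$. As long as $|\tilde w-w(0)|\le\delta/2$, we have $w=O(N)$, and hence
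$\theta=O(N)$. Then $\dot\omega_3=-\kappa\omega_3+O(N^2)$, so $\omega_3$ and $u$
are $O(N^2)$. It\^o's formula gives $d\tilde w/dt=O(\delta N)$, whence
$\tilde w-w(0)=O(\delta\varepsilon)$. For small $\varepsilon$, the inequality
$|\tilde w-w(0)|\le\delta/2$ therefore persists up to the time $T$, and
$|w(T)|\ge e^{-2}\varepsilon/2$. Since $1+\pi^2/16<2$, we get a contradiction as
$\delta\to0$. $\square$

\section{Lower bound for a satellite with one jet torque}

Theorem~\ref{thm2}\,b) covers angular velocities of order $\sigma^2$. We now show
that no controller can improve this order if
\begin{equation}\label{gen}
\Delta:=a_1g_2^2-a_2g_1^2\ne0 .
\end{equation}
If $A_3$ is strictly the largest or strictly the smallest moment of inertia, then
$a_1a_2<0$, and~\eqref{gen} holds for every oblique torque. For any other
non-spherical body, it excludes at most two planes of torque directions.

A control $u(t)$ is called {\em admissible} if it is progressively measurable,
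has locally integrable paths, and generates a solution of~\eqref{euler} for all
$t\ge0$. It may depend on the whole past, and no bound is imposed on its size.

\begin{theorem}\label{thm3}
Let~\eqref{obl} and~\eqref{gen} hold. There exist a unit vector $\omega^*$ and
constants $\varepsilon_0,c,C>0$, depending only on $A_i$ and $g$, with the
following property. For all $\sigma\in\R$, $\Omega>0$, and every admissible
control, the solution of~\eqref{euler} with $\omega(0)=\Omega\omega^*$,
$\nu(0)=e_3$ satisfies
\begin{equation}\label{lb}
P\Big\{\max_{0\le t\le C/\Omega}|\nu(t)-e_3|\ge\varepsilon_0\Big\}
\ge1-2e^{-c\Omega/\sigma^2}.
\end{equation}
For $\sigma=0$, the right-hand side is understood as $1$.
\end{theorem}

The proof starts from the sign-definite quadratic drift that also obstructs
small-time local controllability (cf.~\cite{Ke95}). We construct two functions
whose drifts are unaffected by the control and would make them blow up if the
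axis stayed near the target.

\medskip
{\em Proof.}
Let $f(\omega)=(a_1\omega_2\omega_3,\,a_2\omega_1\omega_3,\,a_3\omega_1\omega_2)$
and $\varsigma=\operatorname{sign}\Delta$. We use the linear coordinates
$$
p(\omega)=\frac{g_1\omega_1+g_2\omega_2}{|\bar g|^2},\qquad
q(\omega)=\varsigma(g_2\omega_1-g_1\omega_2),\qquad
z(\omega)=\omega_3-p(\omega).
$$
They satisfy $p(g)=1$, $q(g)=z(g)=0$, and $q(f(g))=|\Delta|$. Put
$\varphi=\varsigma\,g\cdot(\nu-e_3)$. Then
\begin{equation}\label{phi}
\dot\varphi=\varsigma\,\omega\cdot(g\times\nu)
=q(\omega)+O\big(|\nu-e_3||\omega|\big).
\end{equation}
Choose $M>0$ such that $M|\Delta|\ge|z(f(g))|+2$. In each of the quadratic forms
$Mq(f(\omega))\pm z(f(\omega))$, the coefficient of $p^2$ is then at least $2$.
So there is a $C_0>0$ such that
\begin{equation}\label{form}
Mq(f(\omega))\pm z(f(\omega))\ge p^2-C_0(q^2+z^2).
\end{equation}
Define
$$
Y_\pm=(M+K\varphi)\,q\pm z,\qquad K=(C_0+1)(1+4M^2).
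$$
Since $q(g)=z(g)=0$, the control does not enter the differentials of $Y_\pm$.
By~\eqref{phi}, their drifts are
\begin{equation}\label{drift}
Mq(f(\omega))\pm z(f(\omega))+Kq^2+O\big(|\nu-e_3||\omega|^2\big).
\end{equation}

Consider the set
$\mathcal D=\{|\nu-e_3|\le\varepsilon_0,\ Y_+\ge0,\ Y_-\ge0\}$, where
$K|g|\varepsilon_0\le M/2$. On this set $|z|\le2Mq$, so that
$Kq^2\ge(C_0+1)(q^2+z^2)$. By~\eqref{form}, the drifts~\eqref{drift} are bounded
below on $\mathcal D$ by $p^2+q^2+z^2-O(\varepsilon_0|\omega|^2)$. We fix
$\varepsilon_0$ so small that they are at least $c_2|\omega|^2$ with some
$c_2>0$. There is also a constant $C_2$ such that, on $\mathcal D$,
$Y_\pm\le C_2|\omega|$ and the diffusion coefficients of $Y_\pm$ do not exceed
$C_2|\sigma||\omega|$ in absolute value. None of these constants depends on
$\sigma$ or on the control.

Take $\omega^*=\varsigma(g_2,-g_1,0)/|\bar g|$. Then $Y_\pm(0)=2y$, where
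$y=M|\bar g|\Omega/2$. Let $T$ be the first time at which
$|\nu-e_3|=\varepsilon_0$ or $\min(Y_+,Y_-)=y$, and let
$I(t)=\int_0^{t\wedge T}|\omega|^2dt'$. For $t\le T$,
$$
Y_\pm(t)\ge2y+c_2I(t)+X_\pm(t),\qquad
\langle X_\pm\rangle(t)\le C_2^2\sigma^2I(t),
$$
where $X_\pm$ are continuous local martingales, stopped at $T$ and starting from
zero. We apply~\eqref{expineq} with $\alpha=c_2/(C_2\sigma)^2$. Outside an event
of probability at most $2e^{-\alpha y}$,
\begin{equation}\label{Y}
Y_\pm(t)>Z(t):=y+\tfrac12c_2I(t)\quad\text{for all finite }t\le T .
\end{equation}
For $\sigma=0$, this holds with certainty because $X_\pm=0$.

On the event~\eqref{Y}, we have
$\dot Z=\frac12c_2|\omega|^2\ge c_2Z^2/(2C_2^2)$ for $t<T$. The function $Z$ is
finite at all times, so $T\le2C_2^2/(c_2y)$. Moreover, $Y_\pm(T)>y$
by~\eqref{Y}, and therefore $|\nu(T)-e_3|=\varepsilon_0$. As $y$ is proportional
to $\Omega$, this proves~\eqref{lb}. $\square$

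\medskip
To compare the two results, fix $\varepsilon\in(0,\varepsilon_0]$. Let
$\Omega_*(\sigma)$ be the supremum of all $\Omega\ge0$ with the following
property: for $\nu(0)=e_3$ and each $|\omega(0)|\le\Omega$, some admissible
control ensures
$$
P\big\{|\nu(t)-e_3|<\varepsilon\ \text{for all }t\ge0\big\}\ge\tfrac12 .
$$

\begin{corollary}
Let~\eqref{obl} and~\eqref{gen} hold. There are constants $c_*,C_*>0$,
independent of $\sigma$, such that
$$
c_*\sigma^2\le\Omega_*(\sigma)\le C_*\sigma^2\quad\text{for all }\sigma\in\R .
$$
Moreover, the rest state~\eqref{rest} can be made asymptotically stable in
probability by a locally Lipschitz feedback if and only if $\sigma\ne0$.
\end{corollary}

{\em Proof.}
For $\sigma\ne0$, the lower estimate and the stabilizing feedback are provided by
Theorem~\ref{thm2}. The upper estimate follows from~\eqref{lb} with
$C_*=(\ln4)/c$. For $\sigma=0$, Theorem~\ref{thm3} applies with arbitrarily small
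$\Omega$, so no control makes~\eqref{rest} stable. $\square$

\section{Conclusions}

A stability theorem has been proved for a class of undamped It\^o systems and
applied to the satellite model of~\cite{ZV19}. For any nonzero noise intensity,
one oblique jet torque locally stabilizes both the axis and the angular velocity,
even if the inertia tensor is spherical. Under the generic
condition~\eqref{gen}, the noise is necessary for this, and the range of angular
velocities handled by the cubic feedback has the best possible order $\sigma^2$
among all admissible controls.

The reduction to one torque has a price. The initial spin must be small in
Theorem~\ref{thm2}, whereas it is arbitrary in the notion of partial stability
used in~\cite{ZV19}, and the guaranteed decay is only algebraic. The construction
also depends on the It\^o interpretation of the noise adopted there. Torques
orthogonal to the stabilized axis, global stabilization, and the optimal decay
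rate have not been treated here.

\end{document}
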